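\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\rev}{\mathsf{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\myqed}{\hfill $\blacksquare$}

\begin{document}

\title{On Routing-Optimal Networks with Two Hubs, and Networks Where Only Non-Linear Codes Beat Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple unicast sessions over directed acyclic graphs in which every path from a source to a sink crosses exactly one of two nodes, called \emph{hubs}. We prove that routing achieves the capacity region, for any number of sessions and any edge capacities, provided that each node upstream of both hubs is fed by a single source and each node downstream of both hubs is a sink. The mirror image of this statement holds for linear codes, but it is false for general codes. We give a network with three sessions and 14 nodes whose reverse meets the above conditions, and in which a code built from AND, OR and permutations beats routing. By composing this network with itself, we obtain larger networks whose reverses are routing-optimal under all capacities, and in which no linear code beats routing under any capacities. Yet, for suitable capacities, non-linear codes increase their sum rate by an arbitrarily large factor.
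\end{abstract}

\section{Introduction}

A multiple-unicast network is \emph{routing-optimal} if routing achieves its entire network coding capacity region. Meng and Markopoulou \cite{MM} asked which topological features are responsible for this property, and proved that their information-distributive networks have it. We take up two questions suggested by their work.
1) Suppose that all traffic is funnelled through a few nodes, or hubs, with arbitrary graphs before and after them. One hub makes routing optimal, and three hubs leave room for the butterfly. What happens with two?
2) The usual evidence against routing-optimality is a linear code, such as an XOR. If no linear code beats routing, whatever the capacities, must the network be routing-optimal, or at least nearly so?
The two questions turn out to be connected by the operation of reversing all edges.

The sufficient condition of \cite{MM} fixes one ordering of the sessions and one cut-set for each session. Nair \cite{Nair} gave another condition based on an ordering of the sessions, which guarantees routing-optimality under all capacities. Undirected networks are now known to admit a coding gain \cite{ZLL}, and several routing-optimal classes of them have been found by assigning lengths to the edges \cite{LQLL}. We use edge lengths too, in the directed setting.

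Non-linear codes are known to outperform linear codes \cite{DFZ,CG}, even with two sessions \cite{KATW}, and by unbounded factors \cite{BKL,Lovett}. These results do not assert that linear codes are as weak as routing, which is what our second question requires, on the whole region and under all capacities. It is also known that linear codes can be reversed \cite{KEHM,Riis}, whereas a solvable network can have an unsolvable reverse \cite{DZ}. The latter result concerns solvability, and leaves open whether routing-optimality survives reversal.

Our approach is as follows. Given edge lengths, we sweep the paths through each hub by a sequence of cuts. We distribute the information of each source over \emph{pairs} of cuts, one from each sweep, and the order in which the sessions are treated depends on the lengths. The argument tolerates processing on a source's own side of the hubs, because the outcome of such processing is a function of one message. Processing on a sink's side has no such property, and we exploit this with a non-linear code.

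Our results, all for directed acyclic graphs, are the following.
\begin{itemize}
\item We define \emph{two-hub networks} by three topological features (Definition \ref{defHub}), and prove that they are routing-optimal for any number of sessions and any capacities (Theorem \ref{thHub}). They need not be information-distributive.

\item We exhibit a two-hub network with three sessions whose reverse is not routing-optimal, although no linear code beats routing in it (Theorem \ref{thSmall}). Hence no condition that is symmetric under reversal can characterize routing-optimal networks. In contrast, the reverse of an information-distributive network is always routing-optimal (Proposition \ref{propID}).

\item We show that the failure can be arbitrarily large (Theorem \ref{thLarge}). For infinitely many $K$, there is a network with $K$ sessions in which linear codes achieve exactly the routing region under all capacities, while under some capacities non-linear codes multiply the sum rate by at least $(\log K)^{0.003}$.
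\end{itemize}

\section{Preliminaries}

\subsection{Network Model}

A network $G$ is a finite directed acyclic multigraph with $K$ sessions $(s_i,d_i)$. The $2K$ terminals are distinct, no edge enters a source, and no edge leaves a sink. We say that $u$ \emph{reaches} $v$ if $u=v$ or there is a directed path from $u$ to $v$. We assume that $s_i$ reaches $d_i$, and that every node lies on a path from some source to some sink. Edges have capacities $c(e)\ge 0$. An integer capacity can be read as a number of parallel unit edges, which gives the model of \cite{MM}.

The \emph{reverse} $G^\rev$ is obtained by reversing every edge and exchanging $s_i$ with $d_i$. Given edge lengths $\ell(e)\ge 0$, we write $D_i$ for the length of a shortest path from $s_i$ to $d_i$. Logarithms are to base two.

\subsection{Routing and Network Coding Schemes}

The routing region $\C{R}_r(G)$ consists of the rate vectors of the fractional multicommodity flows that respect the capacities. Clearly, $\C{R}_r(G^\rev)=\C{R}_r(G)$.

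A \emph{scheme} consists of independent messages $Y_1,\dots,Y_K$, with arbitrary distributions on finite sets, and a variable $U_e$ for each edge. Let $W_{s_i}=Y_i$, and for any other node $v$ let $W_v$ be the tuple of variables on the edges entering $v$. Each $U_e$ must be a function of $W_v$, where $v$ is the tail of $e$. We write $O_i=W_{d_i}$.

A vector $(R_i)$ is in the capacity region $\C{R}_{nc}(G)$ if, for every $\epsilon>0$ and all large $n$, there is a scheme with the following properties: $Y_i$ is uniform on at least $2^{n(R_i-\epsilon)}$ values, $U_e$ takes at most $2^{n(c(e)+\epsilon)}$ values, and $Y_i$ can be decoded from $O_i$ with error probability at most $\epsilon$.

In a \emph{linear code}, all variables are vectors over a finite field, and all encoders and decoders are linear. Such a decoder makes no errors once its error probability is below $1/2$. Let $\C{R}_{lin}(G)$ be the closed convex hull of the rate vectors achievable by linear codes, over all finite fields and all dimensions. Then $\C{R}_r\subseteq\C{R}_{lin}\subseteq\C{R}_{nc}$.

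\subsection{Routing-Optimal Networks}

Following \cite{MM}, $G$ is \emph{routing-optimal} if $\C{R}_{nc}(G)=\C{R}_r(G)$. We will establish this through a property that does not involve the capacities.

\begin{definition}
$G$ satisfies the \emph{distance bound} if, for every scheme and all edge lengths,
\begin{equation}
\label{eqDB}
\sum_e \ell(e)H(U_e)\ \ge\ \sum_{i=1}^K D_i\, I(Y_i;O_i).
\end{equation}
\end{definition}

\begin{lemma}
\label{lemDB}
If $G$ satisfies the distance bound, then under all capacities $G$ is routing-optimal and $\C{R}_{lin}(G^\rev)=\C{R}_r(G^\rev)$.
\end{lemma}
\begin{proof}
See Appendix \ref{appTools}.
\end{proof}

\section{Routing-Optimal Networks with Two Hubs}

We first look at one hub and at three hubs, and then turn to the case in between.

\subsection{Introductory Examples}

\begin{example}
Suppose that every path from any source to any sink contains a node $h$. Let $(R_i)$ be achievable, and let $S$ be a set of sessions. By the cut-set bound, $\sum_{i\in S}R_i$ is at most the minimum cut from the sources of $S$ to $h$, and at most the minimum cut from $h$ to the sinks of $S$. The max-flow min-cut theorem then gives one flow that brings $R_i$ units from each $s_i$ to $h$, and another that brings $R_i$ units from $h$ to each $d_i$. The two flows use disjoint sets of edges, so together they form a routing scheme. \myqed
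\end{example}

\begin{example}
Consider the butterfly with unit capacities, formed by the paths $s_i\to u\to v\to d_i$ ($i=1,2$) and the side paths $s_1\to x\to d_2$ and $s_2\to y\to d_1$. Every path from a source to a sink contains exactly one of $u,x,y$, and paths through different ones meet only at terminals. Routing requires $R_1+R_2\le 1$, whereas an XOR achieves $(1,1)$. \myqed
\end{example}

\subsection{Two-Hub Networks}

\begin{definition}
\label{defHub}
$G$ is a \emph{two-hub network} if it has two non-terminal nodes $h_1,h_2$ with the following features.
\begin{itemize}
\item[(T1)] Every path from any source to any sink contains exactly one of $h_1,h_2$.
\item[(T2)] A node that reaches both hubs is reached by only one source.
\item[(T3)] A node that is reached by both hubs is a sink.
\end{itemize}
\end{definition}

Thus each source may have an arbitrary private network in front of the hubs. The sessions may share edges in any way on the route to one hub, and in any way on the route from it.

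The next lemma is our rule for distributing information. In its application, $X_a$ and $X'_b$ are the contents of cuts in the two sweeps, and $Z_t$ is the part of the messages that has been charged by step $t$, counting downwards. As in \cite[Lemma 2]{MM}, the proof arranges the conditioning variables into a chain.

\begin{lemma}
\label{lemPairs}
Let $(X_a)_{a\ge1}$, $(X'_b)_{b\ge1}$ and $(Z_t)_{t\ge1}$ be finite-valued random variables, all but finitely many of which are constants. Suppose that $X_{a+1}$ is a function of $X_a$ for every $a$, and $Z_{t+1}$ is a function of $Z_t$ for every $t$. Then
\begin{equation}
\label{eqPairs}
\sum_{a,b\ge1} I(Z_{a+b-1};X_a,X'_b\mid Z_{a+b})\ \le\ \sum_{a\ge1}H(X_a)+\sum_{b\ge1}H(X'_b).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appHub}.
\end{proof}

\begin{theorem}
\label{thHub}
Every two-hub network satisfies the distance bound. Hence it is routing-optimal under all capacities, and no linear code beats routing in its reverse.
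\end{theorem}
\begin{proof}
See Appendix \ref{appHub}.
\end{proof}

\begin{example}
Take two networks as in Example 1, with non-terminal hubs, that have the same sessions and are otherwise disjoint. Their union is a two-hub network, and so is its reverse. Nothing is gained by coding across the two parts. \myqed
\end{example}

\begin{example}
Consider a network with four layers: the sources, any number of relays, two nodes $h_1,h_2$, and the sinks. Consecutive layers are completely connected, with arbitrary capacities. Replace each relay $v$ by two nodes $v^1,v^2$, where $v^j$ keeps the edge to $h_j$. Let each edge $(s_i,v)$ end at a new node of its own, joined to $v^1$ and $v^2$ by edges of large capacity. This changes neither $\C{R}_r$ nor $\C{R}_{nc}$, and produces a two-hub network. So the original network is routing-optimal. \myqed
\end{example}

\section{The Mirror Image Is Not True}

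Features (T2) and (T3) treat sources and sinks differently. Since neither routing nor linear coding depends on the direction of the edges, one might expect this asymmetry to be removable. We first show that, for the class of \cite{MM}, whose definition is also asymmetric, the direction indeed does not matter.

\subsection{Reversing an Information-Distributive Network}

In \cite{MM}, edges have unit capacity. Each session is given a minimum cut-set $C_i$, and a set $\C{P}_i$ of $|C_i|$ edge-disjoint paths from $s_i$ to $d_i$, one through each edge of $C_i$. The cut-sets are \emph{cumulative} if, for $i<j$, every path from $s_j$ to $d_i$ meets $C_i$. The path-sets are \emph{extendable} if $P\cap C_i=P'\cap C_j$ whenever $P\in\C{P}_i$ and $P'\in\C{P}_j$ share an edge. An information-distributive network has these two features and a third one, distributivity, which we do not need.

\begin{proposition}
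\label{propID}
If $G$ has cumulative cut-sets with extendable path-sets, then $G$ and $G^\rev$ are both routing-optimal. Their capacity region consists of the non-negative vectors with
\begin{equation}
\label{eqCover}
\sum_{i\in S}R_i\le\Big|\bigcup_{i\in S}C_i\Big|\qquad\text{for all } S\subseteq\{1,\dots,K\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{appRev}.
\end{proof}

\subsection{Reversing a Two-Hub Network}

Let $N$ be the network with three sessions and eight further nodes $u_j,h_j,v_j,w_j$ ($j=1,2$). For $j=1,2$ and $j'=3-j$, it has three \emph{narrow} edges of capacity 1,
\[
p_j=(u_j,h_j),\qquad q_j=(h_j,v_j),\qquad r_j=(w_j,d_j),
\]
and nine \emph{wide} edges of capacity 2,
\[
(s_1,u_j),\ (s_2,u_j),\ (s_3,u_j),\quad (s_{j'},h_j),\ (s_3,h_j),\quad (h_j,w_j),\quad (v_j,d_j),\ (v_j,d_3),\ (v_j,w_{j'}).
\]

Every path from a source to a sink contains exactly one of $h_1,h_2$. Only sources reach both of them. The nodes reached by both are $w_1$, $w_2$ and the sinks, and each of these reaches a single sink. Therefore $N^\rev$ is a two-hub network.

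For $j=1,2$, a path from $s_j$ to $d_j$ contains one of the pairs $\{p_j,q_j\}$, $\{p_j,r_j\}$, $\{q_{j'},r_j\}$. A path from $s_3$ to $d_3$ contains $q_1$ or $q_2$. Since there are six narrow edges, routing obeys
\begin{equation}
\label{eqFacet}
2R_1+2R_2+R_3\le 6.
\end{equation}

\begin{theorem}
\label{thSmall}
Let $\eta=\frac52-\frac32\log 3=0.1225\ldots$. The vector $(\frac32,\frac32,\eta)$, which violates (\ref{eqFacet}), is achievable in $N$. Thus $N$ is not routing-optimal, although under all capacities $N^\rev$ is routing-optimal and $\C{R}_{lin}(N)=\C{R}_r(N)$.
\end{theorem}
\begin{proof}
See Appendix \ref{appRev}.
\end{proof}

The code pairs up the bits of $Y_1$ with those of $Y_2$. One hub sends out the ANDs of the pairs, and the other sends out the ORs. This is exactly as expensive as routing $Y_1$ and $Y_2$. However, the two strings are correlated, since an AND never exceeds the corresponding OR. A sink that hears both can therefore tell which pairing was used, and the third message is carried by the choice of the pairing. Two independent bits together with their AND and OR are a classical example violating the Ingleton inequality (see \cite{MS}), and $\eta$ is the amount of the violation. Chan and Grant \cite{CG} used violations of this inequality to separate non-linear from linear codes in a different network.

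\begin{example}
The routing-optimal network $N^\rev$ is not information-distributive. Indeed, (\ref{eqCover}) defines a polymatroid, all of whose maximal points have the same sum. In $N$, sending $\frac12$ through each of the six pairs listed above routes $(\frac32,\frac32,0)$. Using $\{p_j,r_j\}$ for session $j$ and $q_1,q_2$ for session 3 routes $(1,1,2)$. Both points are maximal by (\ref{eqFacet}), and their sums differ.

More generally, Theorem \ref{thSmall} shows that the routing-optimality of $N^\rev$ cannot be proved by any outer bound that is invariant under reversal. This includes the cut-set bound and the generalized network sharing bound (Proposition \ref{propGNS}). \myqed
\end{example}

\section{The Gain Is Not Bounded}

We now enlarge the gain while keeping the distance bound exactly. We use two operations.

To \emph{split} session $i$ into $k$ sessions, add $k$ new sources, each with one edge to $s_i$, and $k$ new sinks, each with one edge from $d_i$. The $k$ new pairs replace the session $(s_i,d_i)$.

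The second operation is a version of the graph tensor of Braverman, Garg and Schvartzman \cite{BGS}, which replaces edges of one network by sessions of another. They arrange the copies along a graph of large girth in order to control routing. We arrange them along a grid, and we have to control all codes.

\begin{definition}
Let $G$ have $K$ sessions and edges $e_1,\dots,e_m$, and let $G'$ have $L$ sessions. The network $G\circ G'$ is built as follows. For each $z\in\{1,\dots,L\}^m$, take a copy $G_z$ of the nodes and sessions of $G$. A \emph{$j$-line} is a set of $L$ points $z$ that agree outside coordinate $j$. For each $j$ and each $j$-line, take a copy of the graph $G'$. For every $z$ on the line, identify source number $z_j$ of this copy with the tail of $e_j$ in $G_z$, and sink number $z_j$ with the head of $e_j$ in $G_z$. An edge $f$ of this copy has capacity $c(e_j)c'(f)$. The sessions of $G\circ G'$ are the $KL^m$ sessions of the copies $G_z$.
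\end{definition}

Both operations preserve acyclicity and commute with reversal. In particular, $(G\circ G')^\rev=G^\rev\circ G'^\rev$.

\begin{lemma}
\label{lemClosed}
Splitting a session preserves the distance bound. If $G$ and $G'$ satisfy the distance bound, so does $G\circ G'$.
\end{lemma}
\begin{proof}
See Appendix \ref{appLarge}.
\end{proof}

We say that a network with $K$ sessions and positive integer capacities \emph{has gain $\gamma$} if $(1,\dots,1)$ is achievable and there are lengths such that all $D_i\ge1$ and $\sum_e\ell(e)c(e)\le K/\gamma$. In that case coding achieves sum rate $K$, and routing achieves at most $K/\gamma$.

\begin{lemma}
\label{lemGain}
If $G$ has gain $\gamma$ and $G'$ has gain $\gamma'$, then $G\circ G'$ has gain $\gamma\gamma'$.
\end{lemma}
\begin{proof}
See Appendix \ref{appLarge}.
\end{proof}

\begin{theorem}
\label{thLarge}
For every $k\ge1$ there is a network $N_k$ with $K$ sessions, where $\log K\le 86^k$, such that:
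\begin{enumerate}
\item $N_k^\rev$ is routing-optimal under all capacities;
\item $\C{R}_{lin}(N_k)=\C{R}_r(N_k)$ under all capacities;
\item under suitable integer capacities, $N_k$ has gain $(62/61)^k\ge(\log K)^{0.003}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appLarge}.
\end{proof}

\section{Conclusion}

Networks with features (T1)--(T3) are routing-optimal, whatever the number of sessions and the capacities. Their reverses gain nothing from linear codes, but can gain from non-linear ones, and composition makes this gain arbitrarily large. A topological characterization of routing-optimal networks would therefore have to distinguish sources from sinks, and could not be obtained by excluding only the configurations in which linear codes help. We do not know whether the gain in Theorem \ref{thLarge} can be made polynomial in $K$.

\appendices

\section{Tools \label{appTools}}

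We use three known results.

\begin{proposition}[Multicommodity flow duality \cite{OK}]
\label{propDual}
A non-negative vector $(R_i)$ is in $\C{R}_r$ if and only if $\sum_i D_iR_i\le\sum_e\ell(e)c(e)$ for all lengths $\ell\ge0$.
\end{proposition}

\begin{proposition}[Generalized network sharing bound {\cite[Theorem 2]{KATW}}]
\label{propGNS}
Let $S$ be a linearly ordered set of sessions and $C$ a set of edges. Suppose that, after $C$ is deleted, no source of $S$ reaches its own sink or the sink of an earlier session of $S$. Then $\sum_{i\in S}R_i\le\sum_{e\in C}c(e)$ on $\C{R}_{nc}$.
\end{proposition}

\begin{proposition}[Strong functional representation lemma {\cite[Theorem 1]{LE}}]
\label{propSFRL}
For finite-valued $T,U$, there is a finite-valued $Q$, independent of $T$, such that $U$ is a function of $(T,Q)$ and $H(U|Q)\le I(T;U)+\log(I(T;U)+1)+4$.
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lemDB}]
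Let $(R_i)\in\C{R}_{nc}(G)$. The schemes that achieve it have $H(U_e)\le n(c(e)+\epsilon)$ and, by Fano's inequality, $I(Y_i;O_i)\ge n(1-\epsilon)(R_i-\epsilon)-1$. In the limit, (\ref{eqDB}) gives $\sum_iD_iR_i\le\sum_e\ell(e)c(e)$. By Proposition \ref{propDual}, $(R_i)\in\C{R}_r(G)$.

For the second claim we use the transposition argument of \cite{KEHM,Riis}. In a linear code, the matrix that takes message $j$ to the output of decoder $i$ is the sum, over all paths, of the products of the local matrices. The code is error-free if and only if this matrix is the identity for $i=j$ and zero otherwise. Transposing all local matrices therefore turns an error-free linear code for $G^\rev$ into one for $G$, with the same dimensions. Hence $\C{R}_{lin}(G^\rev)\subseteq\C{R}_{nc}(G)=\C{R}_r(G)=\C{R}_r(G^\rev)$.
\end{proof}

We also need the distance bound for noisy edges. In a \emph{noisy scheme}, an edge $e$ with tail $v$ has an input $T_e$, which is a function of $W_v$. Its output $U_e$ is a function of $T_e$ and of a finite-valued noise variable. The noise variables of the edges and the messages are mutually independent. As before, $W_v$ consists of the outputs of the edges entering $v$, or of the message if $v$ is a source. The following lemma is in the spirit of network equivalence \cite{KEM}.

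\begin{lemma}
\label{lemNoisy}
If $G$ satisfies the distance bound, then every noisy scheme satisfies
$\sum_e\ell(e)I(T_e;U_e)\ge\sum_iD_iI(Y_i;O_i)$.
\end{lemma}
\begin{proof}
Take $n$ independent copies of the noisy scheme. Apply Proposition \ref{propSFRL} to each pair $(T_e^n,U_e^n)$, obtaining $U_e^n=g_e(T_e^n,Q_e)$. Now draw the variables $Q=(Q_e)$ independently of each other and of the messages, and run the network with the maps $g_e$ in place of the noisy edges.

In a topological order of the edges, $Q_e$ is independent of everything computed before $e$. So the conditional law of $U_e^n$ given the earlier variables is the same as in the noisy scheme. By induction, the joint law of the messages, inputs and outputs is unchanged. Moreover, $(T_e^n,Q_e,U_e^n)$ has the law given by Proposition \ref{propSFRL}, so
\[
H(U_e^n|Q)\le H(U_e^n|Q_e)\le nI(T_e;U_e)+O(\log n).
\]
For each value of $Q$ we have an ordinary scheme. Averaging (\ref{eqDB}) over $Q$ gives
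\[
\sum_e\ell(e)H(U_e^n|Q)\ \ge\ \sum_iD_iI(Y_i^n;O_i^n|Q)\ \ge\ n\sum_iD_iI(Y_i;O_i),
\]
where the last step uses the independence of $Y_i^n$ and $Q$. Divide by $n$ and let $n\to\infty$.
\end{proof}

\section{Proofs for Two-Hub Networks \label{appHub}}

\begin{proof}[Proof of Lemma \ref{lemPairs}]
By the chain rule, the term indexed by $(a,b)$ equals
\[
I(Z_{a+b-1};X_a\mid Z_{a+b})+I(Z_{a+b-1};X'_b\mid X_a,Z_{a+b}).
\]
The first part is $H(X_a|Z_{a+b})-H(X_a|Z_{a+b-1})$. For fixed $a$, its sum over $b$ telescopes to at most $H(X_a)$.

For the second part, fix $b$, and put $\tau_0=0$ and $\tau_a=H(X'_b|X_a,Z_{a+b})$ for $a\ge1$. The second part equals $\tau_a-H(X'_b|X_a,Z_{a+b-1})$. This is at most $\tau_a-\tau_{a-1}$, trivially for $a=1$, and for $a>1$ because $X_a$ is a function of $X_{a-1}$. Its sum over $a$ is thus at most $H(X'_b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thHub}]
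By Lemma \ref{lemDB}, it suffices to prove (\ref{eqDB}). Note that, by (T1), neither hub reaches the other.

\emph{Step 1: Normalization.}
Both sides of (\ref{eqDB}) are continuous and homogeneous in $\ell$, so we may assume that the lengths are positive integers. For all $i,j$, add edges $(s_i,h_j)$ and $(h_j,d_i)$ that carry constants and have length $\max_kD_k$. Then subdivide every edge into edges of length one, each carrying the variable of the original edge. These changes preserve (T1)--(T3) and both sides of (\ref{eqDB}). From now on $\ell\equiv1$, and $\dist$ denotes directed distance.

Let $\C{A}_i$ be the set of nodes that are reached by $s_i$ and reach both hubs. It contains $s_i$. By (T2), the sets $\C{A}_i$ are disjoint, and each contains all predecessors of its nodes. Let $\C{E}_i$ be the set of edges with head in $\C{A}_i$. For $j=1,2$, let $E_j$ consist of the edges whose head reaches $h_j$ but not the other hub, and the edges whose tail is reached by $h_j$.

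By (T3), no edge has its tail reached by both hubs. Also, no edge has both its tail reached by a hub and its head reaching a hub. Hence the sets $\C{E}_1,\dots,\C{E}_K,E_1,E_2$ are pairwise disjoint.

Finally, the tail of each edge entering $d_i$ is reached by exactly one hub. Divide $d_i$ into two nodes $d_i^1,d_i^2$ accordingly, so that $O_i=(W_{d_i^1},W_{d_i^2})$.

\emph{Step 2: The private networks.}
For every integer $\theta$, define
\[
F_{i,\theta}=\big(W_v:\ v\in\C{A}_i,\ \dist(s_i,v)\ge\theta\big).
\]
This is a function of $Y_i$, and it contains $F_{i,\theta+1}$. It contains $Y_i$ for $\theta\le0$, and it is empty for large $\theta$. For $\theta\ge1$, it is a function of the variables on those edges of $\C{E}_i$ whose head is at distance exactly $\theta$ from $s_i$. Therefore
\begin{equation}
\label{eqPhi}
\Phi_i:=\sum_{\theta\ge1}H(F_{i,\theta})\le\sum_{e\in\C{E}_i}H(U_e).
\end{equation}

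\emph{Step 3: The two sweeps.}
Let $V_1$ be the set of nodes that reach $h_1$ or are reached by $h_1$. We claim that, for every edge $(u,v)$ with $v\in V_1$, either $v$ reaches $h_1$ or $h_1$ reaches $u$. This holds by construction if $v=d_i^1$. Suppose that $v$ is not a sink and does not reach $h_1$. Then $v$ is reached by $h_1$, so it reaches no hub, and by (T3) it is not reached by $h_2$. By (T1), a path from a source to a sink through $(u,v)$ contains $h_1$ at or before $u$, which proves the claim.

Consequently, $V_1$ contains all predecessors of its nodes, and every edge with head in $V_1$ belongs to $E_1$ or to some $\C{E}_i$. Define a level function on $V_1$ by
\[
\pi(v)=\begin{cases}M-\dist(v,h_1)&\text{if $v$ reaches $h_1$},\\ M+\dist(h_1,v)&\text{if $h_1$ reaches $v$},\end{cases}
\]
where the integer $M$ is large enough to make $\pi\ge0$. By the claim, $\pi$ increases by at most one along any edge. Put $\alpha_i=\pi(s_i)$, and note that $\pi(d_i^1)\ge\alpha_i+D_i$. For $a\ge1$, let
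\[
X_a=\Big(\big(W_v:\ v\in V_1,\ \pi(v)\ge a\big),\ \big(F_{i,a-\alpha_i}\big)_{i=1}^K\Big).
\]
Clearly, $X_a$ contains $X_{a+1}$.

The variables $W_v$ with $\pi(v)\ge a$ are functions of the messages $Y_i$ with $\alpha_i\ge a$, and of the variables on the edges whose head has level exactly $a$. Such a message is contained in $F_{i,a-\alpha_i}$. If such an edge belongs to $\C{E}_i$, its head is at distance at least $a-\alpha_i$ from $s_i$, so its variable is also contained in $F_{i,a-\alpha_i}$. The remaining edges belong to $E_1$, and each of them occurs for at most one value of $a$. Summing over $a\ge1$, we obtain
\begin{equation}
\label{eqSweep1}
\sum_{a\ge1}H(X_a)\le\sum_{e\in E_1}H(U_e)+\sum_i\big(\alpha_iH(Y_i)+\Phi_i\big).
\end{equation}
The same construction for $h_2$ gives source levels $\beta_i$ and variables $X'_b$ with
\begin{equation}
\label{eqSweep2}
\sum_{b\ge1}H(X'_b)\le\sum_{e\in E_2}H(U_e)+\sum_i\big(\beta_iH(Y_i)+\Phi_i\big).
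\end{equation}

\emph{Step 4: Distributing the information.}
Put $t_i=\alpha_i+\beta_i+D_i$ and $Z_t=(F_{i,t-t_i})_{i=1}^K$, and apply Lemma \ref{lemPairs}. Since the messages are independent, $H(Z_t|Z_{t+1})=\sum_iH(F_{i,t-t_i}|F_{i,t-t_i+1})$. Together with the subadditivity of conditional entropy, this shows that the left side of (\ref{eqPairs}) is at least $\sum_iJ_i$, where
\[
J_i=\sum_{\theta\ge0}\ \sum_{\substack{a,b\ge1\\ a+b-1=t_i+\theta}} I(F_{i,\theta};X_a,X'_b\mid F_{i,\theta+1}).
\]
Fix $i$ and $\theta\ge0$. The inner sum has $t_i+\theta$ terms, and their indices satisfy
\[
(a-\alpha_i)+(b-\beta_i)=D_i+\theta+1.
\]
If $a-\alpha_i\le\theta$ or $b-\beta_i\le\theta$, then $X_a$ or $X'_b$ contains $F_{i,\theta}$, and the term equals $H(F_{i,\theta}|F_{i,\theta+1})$.

Otherwise, both $a-\alpha_i$ and $b-\beta_i$ lie between $\theta+1$ and $D_i$. There are at most $D_i$ such terms. For each of them, $X_a$ contains $W_{d_i^1}$ and $X'_b$ contains $W_{d_i^2}$, so the term is at least $H(F_{i,\theta}|F_{i,\theta+1})-H(F_{i,\theta}|F_{i,\theta+1},O_i)$. It follows that
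\begin{align*}
J_i&\ge\sum_{\theta\ge0}(t_i+\theta)H(F_{i,\theta}|F_{i,\theta+1})-D_i\sum_{\theta\ge0}H(F_{i,\theta}|F_{i,\theta+1},O_i)\\
&=t_iH(Y_i)+\Phi_i-D_iH(Y_i|O_i)\\
&=(\alpha_i+\beta_i)H(Y_i)+\Phi_i+D_iI(Y_i;O_i).
\end{align*}
Combining this with (\ref{eqPairs}), (\ref{eqSweep1}) and (\ref{eqSweep2}) gives
\[
\sum_iD_iI(Y_i;O_i)\le\sum_{e\in E_1\cup E_2}H(U_e)+\sum_i\Phi_i .
\]
By (\ref{eqPhi}) and the disjointness established in Step 1, the right side is at most $\sum_eH(U_e)$.
\end{proof}

\section{Proofs for Reversed Networks \label{appRev}}

\begin{proof}[Proof of Proposition \ref{propID}]
Fix $S$ and delete $\bigcup_{i\in S}C_i$. By cumulativity, no path from $s_j$ to $d_i$ remains for $i\le j$ in $S$. Proposition \ref{propGNS} gives (\ref{eqCover}) for $G$. Applied with the opposite order of $S$, it gives (\ref{eqCover}) for $G^\rev$.

Conversely, assume (\ref{eqCover}). By the fractional form of Hall's theorem, there are numbers $f_{i,e}\ge0$, for $e\in C_i$, with $\sum_ef_{i,e}=R_i$ and $\sum_if_{i,e}\le1$. Send $f_{i,e}$ along the path of $\C{P}_i$ through $e$. The chosen paths that contain any given edge belong to distinct sessions, and by extendability they all have the same cut edge $e$. Their total load is thus at most $\sum_if_{i,e}\le1$. Hence $(R_i)\in\C{R}_r(G)=\C{R}_r(G^\rev)$.
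\end{proof}

\begin{proof}[Proof of Theorem \ref{thSmall}]
The claims about $N^\rev$ and about linear codes follow from Theorem \ref{thHub}. It remains to construct the code. With $H_b$ the binary entropy function, put
\[
\lambda=H_b(\tfrac14)=2-\tfrac34\log3=0.811\ldots,\qquad \mu=\tfrac34H_b(\tfrac13)=\tfrac34\log3-\tfrac12=0.688\ldots
\]
Then $\lambda+\mu=\frac32$ and $\lambda-\mu=\eta$.

Fix $0<\rho<\eta$. We first achieve $(1,1,\rho)$ using only part of the capacities. Let $Y_1,Y_2$ be uniform on $\{0,1\}^n$. Draw a codebook of $\lceil2^{n\rho}\rceil$ independent uniform permutations of $\{1,\dots,n\}$, and let $\sigma$ be the one indexed by $Y_3$. Define $A,B\in\{0,1\}^n$ by
\[
A(t)=Y_1(t)\wedge Y_2(\sigma t),\qquad B(\sigma t)=Y_1(t)\vee Y_2(\sigma t).
\]
Over the integers, we have
\begin{equation}
\label{eqSum}
A(t)+B(\sigma t)=Y_1(t)+Y_2(\sigma t).
\end{equation}
With probability tending to one, each of the four values of $(Y_1(t),Y_2(\sigma t))$ occurs for $n/4\pm n^{2/3}$ indices $t$. We describe the code on this event, and count its complement as an error. A node whose string does not fit its edge sends a default symbol. Loads are stated in units of $n$ bits, up to $o(1)$.

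\begin{enumerate}
\item Each source sends its message on all its edges. Thus $u_j$ knows all three messages, and $h_j$ knows $Y_{j'}$ and $\sigma$.

\item Edge $p_1$ carries the bits $Y_1(t)$ for which $Y_2(\sigma t)=1$, in order of $t$. From these, $h_1$ computes $A$. Edge $p_2$ carries the bits $Y_2(\sigma t)$ for which $Y_1(t)=0$. From these, $h_2$ computes $B$. Each of the two edges has load $\frac12$.

\item Edge $q_1$ carries $A$, and edge $q_2$ carries $B$. Each string is described by its weight and its index among the strings of that weight. The weights are about $n/4$ and $3n/4$, so each load is $\lambda$. Node $v_j$ forwards what it receives on all its edges.

\item Node $h_j$ forwards all its inputs to $w_j$. Hence $w_j$ knows $Y_{j'}$, $\sigma$, $A$ and $B$, and it recovers $Y_j$ from (\ref{eqSum}).

\item Edge $r_1$ carries the restriction of $Y_1$ to the positions where $A=0$. Edge $r_2$ carries the restriction of $Y_2$ to the positions where $B=1$. Each restriction has length about $3n/4$, and its rarer symbol occurs about $n/4$ times. Described by weight and index, it has load $\mu$.

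\item Sink $d_1$ knows $A$, and $Y_1=1$ wherever $A=1$. With $r_1$, it recovers $Y_1$. Sink $d_2$ knows $B$, and $Y_2=0$ wherever $B=0$. With $r_2$, it recovers $Y_2$. Neither sink needs $\sigma$.

\item Sink $d_3$ knows $A$ and $B$. It looks for a permutation in the codebook that maps the support of $A$ into the support of $B$. The permutation $\sigma$ does so. Any other codeword is independent of $(A,B)$. If $|A|,|B|$ denote the weights, it passes the test with probability
\[
\binom{|B|}{|A|}\Big/\binom{n}{|A|}=2^{n(\mu-\lambda)+o(n)}=2^{-n\eta+o(n)}.
\]
Since $\rho<\eta$, the union bound shows that the error probability tends to zero.
\end{enumerate}

Fix a codebook whose error probability is at most the average. The unused capacities of $p_j,q_j,r_j$ are $\frac12$, $1-\lambda$ and $1-\mu$. For $j=1,2$, route additional data of session $j$ at rate $1-\lambda$ along $s_j,u_j,h_j,v_j,d_j$, and at rate $1-\mu$ along $s_j,u_j,h_j,w_j,d_j$. These rates add up to $\frac12$, so every narrow edge has total load $1$. The most heavily loaded wide edges are the edges $(h_j,w_j)$, with load $(1+\rho+\frac12)+(1-\mu)<2$. Thus $(\frac32,\frac32,\rho)$ is achievable. Let $\rho\to\eta$.
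\end{proof}

\section{Proofs for Composed Networks \label{appLarge}}

We begin with an observation on paths in $G\circ G'$. Consider a path from the source to the sink of a session of $G_z$. It projects to a path in $G$, which uses each $e_j$ at most once. Coordinate $j$ can change only while the path crosses a copy of $G'$ on a $j$-line. Since the path starts and ends at $z$, no coordinate ever changes. So the path crosses each such copy from source $z_j$ to sink $z_j$.

Given lengths on $G\circ G'$, let $\ell_z(e_j)$ be the distance of session $z_j$ in the copy of $G'$ on the $j$-line through $z$. The observation shows:
\begin{itemize}
\item[(P)] The distance $D_{i,z}$ of session $i$ of $G_z$ equals the distance of session $i$ in $G$ under the lengths $\ell_z$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lemClosed}]
\emph{Splitting.} Consider a scheme on the network in which session $i$ has been split. For the $t$th new session, let $Y_{i,t}$ be its message, $T_t$ the variable on its edge into $s_i$, and $O_{i,t}$ the variable on its edge out of $d_i$. Let $O_i=W_{d_i}$. Then $Y_{i,t}\to T_t\to O_i\to O_{i,t}$ is a Markov chain. Hence $I(Y_{i,t};O_{i,t})$ is at most each of $H(T_t)$, $H(O_{i,t})$ and $I(T_t;O_i)$.

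The first two bounds account for the lengths of the two new edges. For the rest of the distance, apply (\ref{eqDB}) to $G$ with $T=(T_t)_t$ as its $i$th message. Since the $T_t$ are independent, $I(T;O_i)\ge\sum_tI(T_t;O_i)$. Adding these inequalities gives the distance bound.

\emph{Composition.} Number the edges of $G$ in a topological order, and consider a scheme on $G\circ G'$. In the copy of $G'$ on the $j$-line through $z$, let $T_{j,z}$ be the tuple of variables on the edges leaving source $z_j$. Let $U_{j,z}$ be the tuple of variables on the edges entering sink $z_j$. Define
\[
\C{B}_j(z)=\{z':\ z'_k=z_k\text{ for all }k>j\},\qquad 0\le j\le m.
\]
These sets increase with $j$, and $\C{B}_0(z)=\{z\}$. As $z'$ runs over the $j$-line through $z$, the sets $\C{B}_{j-1}(z')$ partition $\C{B}_j(z)$.

We claim that $T_{j,z}$ depends only on the messages of the copies indexed by $\C{B}_{j-1}(z)$, and that $U_{j,z}$ depends only on those indexed by $\C{B}_j(z)$. This follows by induction on $j$. Indeed, $T_{j,z}$ is a function either of a message of $G_z$, or of the $U_{k,z}$ for which $e_k$ enters the tail of $e_j$, and these have $k<j$. Also, $U_{j,z}$ is a function of the $T_{j,z'}$ with $z'$ on the $j$-line through $z$.

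The claim has two consequences. First, the $L$ inputs $T_{j,z}$ of any one copy of $G'$ are independent. We can therefore apply the distance bound of $G'$ with these inputs as messages. Summing over all copies gives
\begin{equation}
\label{eqInner}
\sum_{f}\ell(f)H(U_f)\ \ge\ \sum_z\sum_j\ell_z(e_j)\,I(T_{j,z};U_{j,z}),
\end{equation}
where $f$ ranges over the edges of $G\circ G'$.

Second, fix $z$. Then $U_{j,z}$ is a function of $T_{j,z}$ and of the messages indexed by $\C{B}_j(z)\setminus\C{B}_{j-1}(z)$. These $m$ index sets are pairwise disjoint and do not contain $z$. Hence the pairs $(T_{j,z},U_{j,z})$ form a noisy scheme on $G$. By Lemma \ref{lemNoisy} and (P),
\[
\sum_j\ell_z(e_j)\,I(T_{j,z};U_{j,z})\ \ge\ \sum_iD_{i,z}\,I(Y_{i,z};O_{i,z}),
\]
where $Y_{i,z}$ and $O_{i,z}$ are the message and the observation of session $i$ of $G_z$. Summing over $z$ and using (\ref{eqInner}) completes the proof.
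\end{proof}

\begin{proof}[Proof of Lemma \ref{lemGain}]
Let $\ell,\ell'$ be lengths that certify the two gains. Give length $\ell(e_j)\ell'(f)$ to edge $f$ of each copy on a $j$-line. Then $\ell_z(e_j)\ge\ell(e_j)$, so by (P) all session distances are at least one. For each $j$ there are $L^{m-1}$ $j$-lines. Hence the sum of length times capacity is at most
\[
L^{m-1}\cdot\frac K\gamma\cdot\frac L{\gamma'}=\frac{KL^m}{\gamma\gamma'}.
\]

It remains to achieve $(1,\dots,1)$. Let $\epsilon\le\frac13$. In every $G_z$, run a code for $G$ of block length $n$ with parameter $\epsilon$. A copy of $G'$ on a $j$-line achieves rate $c(e_j)$ for each of its sessions. In it, run a code of block length $\lceil(1+3\epsilon)n\rceil$ with parameter $\epsilon$. Since $c(e_j)\ge1$, each message set of this inner code is large enough to hold the symbol that the outer code sends on $e_j$. Use the inner codes to deliver these symbols.

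The symbols need not be uniform. We therefore add to each one an independent uniform shift, modulo the size of the inner message set, and subtract it after decoding. If the outer symbols are computed as in an error-free delivery, the shifted inputs of each inner code are independent and uniform. By the union bound, the probability that some inner or outer decoder fails is at most $\epsilon$ times a constant that depends only on the two networks. Fix shifts for which the error probability is at most its average, and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLarge}]
Multiply the capacities of $N$ by 10. By Theorem \ref{thSmall}, $(15,15,1)$ is then achievable. Split the three sessions into $15$, $15$ and $1$ sessions, with new edges of capacity one, and call the result $N_1$. It has 31 sessions and $24+62=86$ edges, and $(1,\dots,1)$ is achievable in it.

Give length $\frac12$ to the six narrow edges and to the new edge entering $s_3$, and length zero to all other edges. Every session has distance at least one, and $\sum_e\ell(e)c(e)=61/2$. Thus $N_1$ has gain $62/61$.

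Define $N_{k+1}=N_1\circ N_k$. By Lemma \ref{lemGain}, $N_k$ has gain $(62/61)^k$. Its number of sessions satisfies $K_1=31$ and $K_{k+1}=31K_k^{86}$. Hence $\log K_k=\frac{86^k-1}{85}\log31\le86^k$. Since $86^{0.003}<62/61$, statement 3) follows.

By Theorem \ref{thHub}, $N^\rev$ satisfies the distance bound. Splitting and composition commute with reversal, so by Lemma \ref{lemClosed} every $N_k^\rev$ satisfies it as well. Lemma \ref{lemDB} now gives statements 1) and 2).
\end{proof}

\end{document}
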